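# Domain Randomization is Sample Efficient for Nonlinear and Nonsmooth Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Domain randomization (DR) is used on robots with contacts, failure penalties and neural network policies. Its statistical efficiency has been established only for the linear quadratic regulator, where it ties with certainty equivalence. We prove that, given regular identification experiments, DR attains the local minimax excess cost with the exact leading constant at almost every system of every *tame* control problem. This class covers finite-horizon simulators with branching and Gaussian noise, and requires no continuity, convexity or uniqueness of optimal policies. The sampling distribution is the Gaussian with inverse Fisher covariance, and no other shape is efficient on all tame problems. The guarantee is pointwise when near-ties between policies are resolved by a rule of moderate complexity, and such a rule always exists. For every other rule it holds on average over a vanishing neighborhood. The proof rests on a sim-to-real identity: the performance of a policy in the randomized simulator on which it was trained equals its expected real performance, up to a factor $1+o(1)$. In a two-parameter example, certainty equivalence is inconsistent and robust control loses an unbounded factor.

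## 1 Introduction

A policy trained on a learned simulator must work on the system that produced the data. Certainty equivalence (CE) trains on the fitted model. Robust control (RC) trains against the worst plausible model. Domain randomization trains on a random one (Tobin et al., 2017).

Fujinami et al. (2025a) compared these methods for the linear quadratic regulator (LQR). They proved that DR over a confidence ellipsoid achieves the optimal rate up to a constant factor, and they asked about nonlinear systems and other sampling distributions. They also identified a basic obstacle: a controller that is good on average could be very poor at the true parameter.

We answer both questions for systems
$$X_{t+1}=F(X_t,U_t,W_t;\theta),\qquad U_t=\mu_t(X_1,\dots,X_t;\pi),\qquad t=1,\dots,T. \tag{1}$$
Here $\theta\in\mathbb R^d$ is unknown, $\pi\in\mathbb R^q$ parametrizes the policy, and the Gaussian noise $W_t$ may be degenerate or absent. Write $C(\pi,\theta)\in[0,1]$ for the expected cost of a trajectory. The dynamics, policy and cost may all be discontinuous. Given an estimate $\hat\theta$ from $N$ experiments, each with Fisher information $\mathsf{FI}$, we study
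$$\min_\pi\ \mathbf E_{\theta\sim\mathcal D_N(\hat\theta)}\,C(\pi,\theta),\qquad \mathcal D_N(a)=\mathcal N\big(a,(N\,\mathsf{FI}(a))^{-1}\big). \tag{2}$$

This is approximately a Bayes procedure, so it is natural that it performs well on average over systems. The difficulty is to control its cost on one fixed system when no Taylor expansion is available and the optimal rate is unknown.

### 1.1 Contributions

- **A Sim-to-Real Identity:** At almost every system, simulated and expected real performance agree to first order in relative terms. This holds for every tame metric, including polynomially small failure probabilities (Theorem 1).
- **Sample Efficiency of Domain Randomization:** The local minimax excess cost is asymptotically the optimal excess cost in (2), and DR attains it (Theorem 2).
- **Comparison with the Alternatives:** RC matches the optimum for $N^\gamma$ experiments up to a constant, for every $\gamma<1$ (Proposition 3). It can nevertheless lose an unbounded factor, and CE can be inconsistent (Proposition 4).
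- **Choice of Distribution:** The Gaussian in (2) is asymptotically the only distribution that is efficient on all tame problems (Theorem 5).

### 1.2 Related Work

**Domain Randomization.** Randomizing over a posterior is established practice (Ramos et al., 2019). Chen et al. (2022) bound the sim-to-real gap of policies that adapt during deployment. Fujinami et al. (2025b, 2026) and Nguyen-Le and Matni (2026) study how to optimize the DR objective for LQR. The statistical result closest to ours is that of Fujinami et al. (2025a).

**Identification and Control.** CE is efficient for LQR (Mania et al., 2019; Wagenmaker et al., 2021) and for its partially observed version (Lee et al., 2026). Wagenmaker et al. (2023) and Lee et al. (2024) treat smooth nonlinear systems. These analyses expand the excess cost to second order, which is impossible in our setting.

**Statistical Decision Theory.** Classical efficiency theory concerns a fixed loss applied to the rescaled estimation error (van der Vaart, 1998). Requadt et al. (2025) derive limit laws for Bayes estimators under more general losses. For finitely many actions and directionally differentiable payoffs, Christensen et al. (2022) show that Bayes rules are optimal in average risk and that plug-in rules can fail.

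We borrow two classical ideas. A Bayes rule with constant risk is minimax (Lehmann and Casella, 1998). Local translation invariance can hold automatically at almost every parameter, as in Le Cam's almost-everywhere convolution theorem (van der Vaart, 1998, Ch. 8). Our contribution is to prove local constancy of the risk, in relative terms, for arbitrary tame losses. This contrasts with the false confidence that posterior probabilities can exhibit in general (Balch et al., 2019).

**Notation.** Fix any $k\ge1$. Costs of order $N^{-k}$ are treated as negligible. For nonnegative quantities, we write $x\lessapprox y$ if
$$x\le(1+c/\log N)\,y+cN^{-k}$$
for all large $N$, uniformly over the points and bounded functions being compared. We write $x\approx y$ if both $x\lessapprox y$ and $y\lessapprox x$. The letter $c$ denotes positive constants independent of $N$.

Set $u_N=N^{-1/2}\log N$ and $\rho_N=N^{-1/2}\log^2N$. The ball of radius $\rho_N$ about $\theta^\star$ is $B_N(\theta^\star)$.

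## 2 Problem Formulation

The parameter lies in a closed box $\Theta\subset\mathbb R^d$, and $\Theta_0$ is any compact subset of its interior. The cost is defined on $\mathbb R^q\times\mathbb R^d$. The excess cost is
$$\ell(\pi,\theta)=C(\pi,\theta)-\inf_{\pi'}C(\pi',\theta).$$

A set or function is *definable* if it can be described by a first-order formula using real constants, arithmetic, inequalities, analytic functions restricted to compact boxes, and $\exp$. This is the structure $\mathbb R_{\mathrm{an},\exp}$. It is (globally) *subanalytic* if the unrestricted exponential is not needed.

**Definition 1 (Tame function).** A function $f:\mathbb R^m\to[0,1]$ is *tame* if it is definable, or if $f(x)=\mathbf E f_0(x,W)$ for a standard Gaussian vector $W$ and a subanalytic $f_0$ with values in $[0,1]$.

**Assumption 1.** The cost $C$ is tame.

This holds for (1) whenever a rollout and its cost are computed by finitely many arithmetic operations, comparisons, branches, semialgebraic optimization steps, and analytic functions on compact ranges. Complementarity-based contact models, ReLU networks and failure penalties are all allowed. So is the infinite-horizon LQR cost, once it is capped and normalized.

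**Assumption 2.** The experiments $Z_1,\dots,Z_N$ are i.i.d. with density $p_\theta>0$, and:

- $\theta\mapsto\log p_\theta(z)$ is $C^3$, with derivatives of orders one to three bounded on $\Theta$ by a function $\Xi(z)$;
- $\sup_{\theta\in\Theta}\mathbf E_\theta\,\Xi^j<\infty$ for every $j$;
- distinct parameters give distinct laws, and $\mathsf{FI}(\theta)\succ0$ on $\Theta$.

This concerns only the experiments. It covers the linear experiments of Fujinami et al. (2025a) and the usual identifiable nonlinear regression models with Gaussian noise. Both assumptions are in force throughout.

Let $\tilde\theta$ be a maximum likelihood estimate. Let $\hat\theta$ be the projection onto $\Theta$ of $\tilde\theta+N^{-2/3}\zeta$, where $\zeta$ is an independent standard Gaussian vector. The added noise is much smaller than the estimation error and serves only to smooth the law of the estimate.

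### 2.1 Controller Synthesis Approaches

A *rule* is a sequence of Borel maps $\pi_N:\Theta\to\mathbb R^q$. It deploys $\pi_N(\hat\theta)$. For a performance metric $f(\pi,\theta)$, define
$$\mathsf{Sim}^f_N(a)=\mathbf E_{\theta\sim\mathcal D_N(a)}f(\pi_N(a),\theta),\qquad \mathsf{Real}^f_N(\theta)=\mathbf E_\theta f(\pi_N(\hat\theta),\theta).$$
The first quantity fixes the policy and randomizes the system. The second fixes the system and averages over the data.

- **Certainty Equivalence** minimizes $C(\cdot,\hat\theta)$.
- **Robust Control** minimizes the worst excess cost over a confidence set, as in Fujinami et al. (2025a).
- **Domain Randomization** solves (2). Its optimal simulated excess cost is
$$V_N(a)=\inf_\pi\mathbf E_{\theta\sim\mathcal D_N(a)}\,\ell(\pi,\theta).$$

Minimizers of (2) need not exist or be unique. We therefore call a rule a *DR solver* if $\mathsf{Sim}^\ell_N\lessapprox V_N$ on $\Theta$. Any rule that solves (2) to accuracy $N^{-k}$ qualifies. We measure the complexity of a rule by counting case distinctions.

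**Definition 2 (Step and piecewise definable maps).** Fix a definable set $\mathcal S\subset\mathbb R^m\times\mathbb R^j$, and call its fibers $\{x:(x,p)\in\mathcal S\}$ *tests*. A *step map of size $n$* is a map whose value at $x$ depends only on which of $n$ given tests contain $x$. A map is *piecewise definable of size $n$* if it equals $\sigma(x,p(x))$, where $\sigma$ is definable and $p$ is a step map of size $n$. For a sequence of maps, $\mathcal S$ and $\sigma$ must not depend on $N$.

A rule is *tame* if it is piecewise definable of size $O(N^\alpha)$, where $\alpha=\alpha(d,q)>0$ is fixed in Appendix D. It is *steady* if it depends on $N$ only through
$$\bar N=\exp\big(\lfloor\log^4N\rfloor^{1/4}\big).$$
Since $N/\bar N=1+O(\log^{-3}N)$, steadiness only means that the sample size is slightly rounded.

## 3 Sample Efficiency Bounds for Controller Synthesis Approaches

| Method | Any tame problem, almost every system | Example of Section 4.1 |
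|---|---|---|
| CE | May be inconsistent | $\ge 1/2-o(1)$ |
| RC | $\le 3V_{\lceil N^\gamma\rceil}$ for every $\gamma<1$ | $\ge c\sqrt{\log N/N}$ |
| DR, uniform on an ellipsoid | May lose an unbounded factor | $\ge c\sqrt{\log N/N}$ |
| DR, Gaussian (tame steady solver) | $(1+o(1))V_N$ | $(c_0+o(1))/\sqrt N$ |
| Local minimax value | $(1+o(1))V_N$ | $(c_0+o(1))/\sqrt N$ |

*Table 1: Expected excess cost, omitting negligible terms. Here $c_0=1.27\ldots$*

Our benchmark is
$$\mathsf{Opt}_N(\theta^\star)=\inf_{\mathcal A}\ \sup_{\theta\in B_N(\theta^\star)}\mathbf E_\theta\,\ell\big(\mathcal A(Z_1,\dots,Z_N),\theta\big).$$
The infimum is over all learning algorithms, including randomized ones that are told $\theta^\star$.

### 3.1 Sample Efficiency of Domain Randomization

We begin with a statement about every tame rule, whether or not it solves (2). Proofs for this subsection are in Appendix D.

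**Theorem 1 (Sim-to-real identity).** *Let $f$ be a tame function on $\mathbb R^q\times\mathbb R^d$, or let $f=\ell$. For every tame rule there are sets $E_N$ of volume $O(N^{-1/3})$ such that, for all $\theta^\star\in\Theta_0\setminus E_N$,*
$$\mathsf{Real}^f_N(\theta)\approx\mathsf{Sim}^f_N(a)\qquad\text{for all }\theta,a\in B_N(\theta^\star).$$
*If the rule is steady, almost every $\theta^\star$ belongs to only finitely many $E_N$.*

The estimate lies in $B_N(\theta^\star)$ with probability $1-O(N^{-k})$. Hence the number $\mathsf{Sim}^f_N(\hat\theta)$ read from the simulator predicts $\mathsf{Real}^f_N(\theta^\star)$, even though the policy was optimized on that simulator.

The proof shows that a tame rule can have thin regions of high cost, but cannot keep them over one generic system as the data vary.

**Theorem 2 (Efficiency).**

1. *A tame, steady DR solver exists.*
2. *For any tame DR solver, let $E_N$ be given by Theorem 1 with $f=\ell$. For all $\theta^\star\in\Theta_0\setminus E_N$,*
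$$\sup_{\theta\in B_N(\theta^\star)}\mathsf{Real}^\ell_N(\theta)\ \approx\ \mathsf{Opt}_N(\theta^\star)\ \approx\ V_N(\theta^\star). \tag{3}$$
*If the solver is steady, (3) holds at almost every $\theta^\star\in\Theta_0$ for all large $N$.*
3. *Take any DR solver, tame or not. For almost every $\theta^\star\in\Theta_0$ and all large $N$, the average of $\mathsf{Real}^\ell_N$ over $B_N(\theta^\star)$ is $\approx V_N(\theta^\star)$. If the solver is steady, then also*
$$\mathsf{Real}^\ell_N(\theta^\star)\le c\,(\log N)^5\big(V_N(\theta^\star)+N^{-k}\big).$$

For LQR with a cap above the optimal cost, a Taylor expansion gives
$$V_N(\theta^\star)\sim\frac{\operatorname{tr}\big(H\,\mathsf{FI}(\theta^\star)^{-1}\big)}{2N},$$
where $H$ is the Hessian of the CE cost with respect to the estimate. Thus $V_N$ is the general form of the familiar trace formula.

The bounds are uniform over tame families of tasks. Suppose $C$ is jointly tame in an additional vector $\lambda$, such as cost weights, contact stiffness or deployment noise level. For the solver of part 1, the constants in (3) and in the volume of $E_N$ do not depend on $\lambda$. No Lipschitz constant, curvature or stability margin of the task enters them.

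### 3.2 Sample Efficiency of Robust Control

Robust control with a suitable radius is never far from optimal. The proof is in Appendix E.

**Proposition 3.** *Let the rule $\pi_N(a)$ minimize $\sup_{\|\theta-a\|\le u_N}\ell(\pi,\theta)$ to accuracy $N^{-k}$. Fix $\gamma\in(0,1)$. For almost every $\theta^\star\in\Theta_0$ and all large $N$,*
$$\mathsf{Real}^\ell_N(\theta^\star)\le3V_{\lceil N^\gamma\rceil}(\theta^\star)+cN^{-\gamma k}.$$

## 4 Case Studies

In this section $Z_i\sim\mathcal N(\theta,I)$, so confidence ellipsoids are balls. We compute with $\hat\theta=\theta+\xi/\sqrt N$ for a standard Gaussian $\xi$. By Lemma 9, this changes expected costs only up to $\approx$. Proofs are in Appendix F.

### 4.1 A Target at the Edge of a Table

A puck is pushed once and stops at $x=\pi-\theta\in\mathbb R^2$, where $\theta$ is an unknown offset. It falls off the table if $x_1<0$. Overshooting along the edge costs more than undershooting:
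$$C(\pi,\theta)=\begin{cases}1,&x_1<0,\\ \min\{1,\ x_1^2+\psi(x_2)\},&x_1\ge0,\end{cases}\qquad\psi(y)=\max\{3y,-y\}.$$

**Proposition 4.** *Let $c_0=\min_t\mathbf E\,\psi(t-\xi_2)$. At every $\theta$:*

1. *Gaussian DR attains expected excess cost $V_N=(c_0+o(1))/\sqrt N$.*
2. *CE has expected excess cost at least $1/2$.*
3. *For every sequence of radii $b_N\to0$, both RC and uniform DR over the ball of radius $b_N$ about $\hat\theta$ have expected excess cost at least $c\sqrt{\log N/N}$.*

The edge calls for a margin of order $\sqrt{\log N}$ standard deviations, while the other coordinate calls for a bounded one. A single radius cannot supply both, but the Gaussian does.

### 4.2 Uniqueness of the Sampling Distribution

For a unit vector $v\in\mathbb R^d$, a number $\tau\in(0,1)$ and a scalar policy $\pi$, let
$$C_{v,\tau}(\pi,\theta)=\min\{1,\psi_\tau(\pi-v^\top\theta)\},\qquad\psi_\tau(y)=\max\{(1-\tau)y,-\tau y\}.$$
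Consider DR with samples $\hat\theta+e_N/\sqrt N$, where $e_N$ has any law such that $e_N/\sqrt N\to0$ in probability. It deploys $v^\top\hat\theta$ plus an optimal offset, which does not depend on the data.

**Theorem 5.** *If this procedure has expected excess cost $(1+o(1))V_N$ on every $C_{v,\tau}$, then $e_N$ converges in distribution to $\mathcal N(0,I)$.*

## 5 Discussion

**Algorithmic considerations.** The results are statistical. The solver in Theorem 2(1) is not claimed to be practical, and we do not bound the number of simulator calls.

Some complexity restriction is needed in Theorem 1. Take $d=1$ and $f=\mathbf 1\{|\theta-\pi_1|\le\pi_2\}$. Let $\pi_1$ be the point of $N^{-1/2}\mathbb Z$ nearest to $\hat\theta$, and let $\pi_2=N^{-1/2}/4$. This rule has size $O(\sqrt N)$. Its simulated value is bounded away from zero, but its real value vanishes on about half of all parameters.

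**Theoretical extensions.**

- **Exceptional systems.** They cannot be removed. If one policy costs $\mathbf 1\{\theta=0\}$ and another costs $\min\{1,|\theta|\}$, DR chooses the first and fails at $\theta=0$.
- **Constants and horizon.** Our constants depend on the length of the simulator's description and are not explicit. General infinite-horizon nonlinear costs need not be tame.
- **Misspecification.** We assume that the true system belongs to the simulator family and that the experiments are regular. Relaxing either assumption remains open.

## 6 Conclusion

The efficiency of domain randomization does not depend on linear dynamics or smooth costs. One task-independent Gaussian is asymptotically optimal at almost every system of every tame problem, and its simulated performance predicts real performance. On nonsmooth tasks, certainty equivalence and ellipsoidal robust control do not share this optimality.

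## Appendix A: Analysis of Step Maps

The structure $\mathbb R_{\mathrm{an},\exp}$ is o-minimal (van den Dries and Miller, 1994). We use the resulting *uniform finiteness*: the fibers of a definable set have a bounded number of connected components (van den Dries, 1998, Ch. 3).

Finitely many families of tests can be merged into one. Thus a tuple of piecewise definable maps is piecewise definable, and any function of finitely many step maps is a step map. In both cases the sizes add.

Below, *polynomial* means at most $c(n\log N)^{c'}$. The exponent $c'$ depends only on the dimensions of the domains, while $c$ may depend on $k$ and the definable families. The next proof uses the cylindrical decomposition idea; compare Basu (2010).

**Lemma 6.** *Suppose the input maps have size $n$. Every map produced below has polynomial size.*

1. *A step map takes polynomially many values.*
2. *A composition of two piecewise definable maps is piecewise definable. It is a step map if the outer map is.*
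3. *A piecewise definable function with values in $[0,1]$ is $\approx$ a step function with values in $[0,1]$.*
4. *If $G(x,y)\in[0,1]$ is piecewise definable, so are $\inf_yG$ and $\sup_yG$. If $G$ is a step function, these are step functions, and there is a piecewise definable minimizer $y(x)$.*
5. *If $G(x,y)\in[0,N^d]$ is a step function, its integral over $y$ in a fixed bounded box is $\approx$ a step function.*

*Proof.* We first describe how to eliminate one coordinate $y$. After a semialgebraic change of variable, affine in part 5, it ranges over $(0,1)$.

For each test and each $x$, the fiber in $y$ has boundedly many boundary points. List them in increasing order, using the value $1$ for missing entries. Together with the constants $0$ and $1$, this gives $O(n)$ functions $e_i(x)$ from a fixed definable family. Introduce the $O(n^3)$ tests
$$e_i(x)<e_j(x),\qquad\Big(x,\tfrac{e_i(x)+e_j(x)}2\Big)\in S, \tag{4}$$
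where $S$ runs over the original tests and $i=j$ is allowed.

The points $e_i(x)$ divide $(0,1)$ into $O(n)$ *pieces*, each a point or an open interval. The original tests are constant on each piece. The outcomes of (4) determine which indices delimit the pieces, and the outcomes of the original tests on each piece.

(1) Each pattern of outcomes of (4) permits $O(n)$ patterns of the original tests. Induct on the dimension.

(2) Write the inner map as $\sigma(x,p(x))$. For every value $p$ of its step map and every test $S$ of the outer map, add the test $\sigma(x,p)\in S$. Part 1 bounds their number.

(3) Round down to an integer power of $1+1/\log N$, and replace values below $N^{-k}$ by zero. There are $O(\log^2N)$ thresholds $t$. Add the tests $\sigma(x,p)\ge t$ for all thresholds and all values $p$.

(4) We may clip $\sigma$ to $[0,1]$. The infimum of $\sigma(x,\cdot,p)$ over a piece is a function of $x$ from a fixed definable family, indexed by $(i,j,p)$. There are polynomially many such functions. Their pairwise comparisons, together with (4), determine which one equals $\inf_yG$. Suprema are handled in the same way.

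If $G$ is a step function, (4) alone determines its extreme values and a piece on which the minimum is attained. The midpoint of that piece is a minimizer. For several coordinates, eliminate them one at a time and substitute the minimizers back using part 2.

(5) Given the outcomes of (4), the integral is a sum of $O(n)$ known nonnegative constants times lengths $e_j-e_i$. Round each length as in part 3, with cutoff $N^{-k-d}/n$. The relative error is $O(1/\log N)$ and the additive error is $O(N^{-k})$. Repeat for each coordinate. ∎

The next estimate is standard in tame geometry (Yomdin and Comte, 2004). We include its short proof.

**Lemma 7.** *Let $G$ be a step map of size $n$ on $\mathbb R^d$, and let $0<\rho\le R$. In any cube of side $R$, the points $x$ for which $G$ is not constant on the ball of radius $\rho$ about $x$ occupy volume at most $cn\rho R^{d-1}$.*

*Proof.* Say that a test *splits* a set if the set meets both the test and its complement. We claim that a test splits $O(K^{d-1})$ closed cubes of any grid with $K$ cubes per side.

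For $d=1$ this is uniform finiteness. For $d\ge2$, consider a split cube with no split facet. Its boundary lies on one side of the test, so its interior contains a whole connected component of the test or of its complement. There are $O(1)$ such cubes. The facets lie in $O(K)$ hyperplanes, each of which has $O(K^{d-2})$ split facets by induction. This proves the claim.

Cover the $\rho$-neighborhood of the given cube by a grid of mesh $\rho$, so $K=O(R/\rho)$. A split ball is connected and therefore meets a split cube. Its center then lies in a set of volume $O(K^{d-1}\rho^d)$. Sum over the $n$ tests. ∎

## Appendix B: Approximation of Tame Costs

Gaussian expectations need not be definable in our structure. We handle them with two published results.

**Integration theorem** (Comte et al., 2000; Cluckers and Miller, 2011). If a subanalytic function is integrable for every value of a parameter, its integral is a finite sum of products of subanalytic functions of the parameter and logarithms of positive such functions. In particular, it is definable.

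**Cellular parametrization theorem** (Binyamini and Novikov, 2021). For every $r$, a definable subset of $(0,1)^j$ is a finite union of images of definable $C^r$ maps with bounded derivatives up to order $r$. Each domain is a product of $j$ factors equal to $(0,1)$ or $\{0\}$. The $i$th component of each map depends only on the first $i$ coordinates and is strictly increasing in the $i$th.

**Lemma 8.** *Let $f$ be tame, or let $f=\ell$. For every $\varepsilon>0$ there are step functions $g_N\approx f$ of size $O(N^\varepsilon)$ with values in $[0,1]$.*

*Proof.* We first approximate a tame $f$ uniformly within $N^{-k}$ by a piecewise definable function of size $O(N^\varepsilon)$. If $f$ is definable, there is nothing to prove. Otherwise let $f(x)=\mathbf Ef_0(x,W)$ with $W\in\mathbb R^D$. Since $e^{-\|w\|^2/2}=\int_{\|w\|}^\infty se^{-s^2/2}\,ds$,
$$f(x)=c\int_0^\infty\Big(\int_{\|w\|\le s}f_0(x,w)\,dw\Big)se^{-s^2/2}\,ds.$$
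The inner integral is definable by the integration theorem and is $O(s^D)$. Substituting $s=y/(1-y)$ gives
$$f(x)=\int_0^1h(x,y)\,dy$$
with $h$ bounded and definable. Identify $\mathbb R^m$ semialgebraically with $(0,1)^m$, and rescale $h$ affinely into $(0,1)$.

Apply cellular parametrization to the graph of $h$. A graph contains no vertical segment, so each chart has the form
$$(v,t)\mapsto\big(\phi(v),\ \chi(v,t),\ h(\phi(v),\chi(v,t))\big),$$
with $\phi$ injective and $\chi$ strictly increasing in $t$. Charts whose $t$-factor is $\{0\}$ cover finitely many points of each fiber and can be discarded. For every other chart put
$$G(v,t)=\int_0^th(\phi(v),\chi(v,t'))\,\partial_t\chi(v,t')\,dt'.$$
This function has bounded derivatives up to order $r-1$ and extends continuously to $t\in\{0,1\}$.

For $x$ in the image of $\phi$, the chart covers an interval of values of $y$. Order the charts, and remove from each interval the intervals of earlier charts. Apart from finitely many points, what remains is a union of boundedly many intervals. Their endpoints in the $t$-coordinate are definable functions of $x$. Changing variables on each interval yields
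$$f(x)=\sum_{i=1}^J\pm\,\mathbf 1_{A_i}(x)\,G_i(v_i(x),t_i(x)),$$
where $A_i,v_i,t_i$ are definable and nothing depends on $N$.

Replace each $G_i$ by its Taylor polynomials of degree $r-2$ on a grid with $K$ cells per side. The total error is $O(K^{1-r})$. The relevant coefficients are determined by membership in the $A_i$ and by $O(K)$ tests, each comparing a coordinate of $(v_i(x),t_i(x))$ with a grid value. Choose $K$ of order $N^{k/(r-1)}$ with $r$ large, and clip the result to $[0,1]$. This gives the required approximation.

If $C_N$ is this approximation of $C$, then $C_N-\inf_\pi C_N$ is within $2N^{-k}$ of $\ell$. It is piecewise definable by Lemma 6(4), which also shows that $\ell$ is Borel. In either case, finish with Lemma 6(3). The exponents in Lemma 6 do not depend on $r$, so starting with a smaller $\varepsilon$ gives the stated size. ∎

## Appendix C: Estimation Analysis and Fundamental Limits

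Let $\Theta_1$ be a compact neighborhood of $\Theta_0$ in the interior of $\Theta$. Under Assumption 2, differentiation under the integral shows that the score is centered, that $\mathsf{FI}=-\mathbf E_\theta\nabla^2\log p_\theta$, and that $\mathsf{FI}$ is Lipschitz.

Divide $\Theta$ into grid cells of side of order $\log^{-3}\bar N$. Write $[a]$ for the center of the cell containing $a$, and put $u=u_{\bar N}$. For $\|\theta-a\|\le u$, let $\kappa_N(a,\theta)$ be the density at $\theta$ of
$$\mathcal N\big(a,(\bar N\,\mathsf{FI}([a]))^{-1}\big),$$
rounded down to an integer power of $1+1/\log\bar N$. Set $\kappa_N=0$ elsewhere.

The log-density varies by $O(\log^2N)$ on this region. Hence $\kappa_N$ is a step function of polylogarithmic size. It is $O(N^{d/2})$ and depends only on $\bar N$.

**Lemma 9.** *Uniformly over Borel functions $g:\mathbb R^d\to[0,1]$:*

1. *For $a\in\Theta$, $\ \mathbf E_{\mathcal D_N(a)}g\approx\int g(\theta)\kappa_N(a,\theta)\,d\theta$.*
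2. *For $\theta\in\Theta_1$, $\ \mathbf E_\theta g(\hat\theta)\approx\mathbf E_{\mathcal D_N(\theta)}g\approx\int_\Theta g(a)\kappa_N(a,\theta)\,da$.*

*Moreover, for $\theta^\star\in\Theta_0$, $B=B_N(\theta^\star)$, and every learning algorithm $\mathcal A$,*
$$\inf_{a\in B}V_N(a)\ \lessapprox\ \frac1{\operatorname{vol}B}\int_B\mathbf E_\theta\,\ell(\mathcal A,\theta)\,d\theta. \tag{5}$$

*Proof.* **Gaussian comparison.** Suppose two precision matrices have eigenvalues of order $N$ and differ by $O(N\log^{-3}N)$. At displacements of length at most $u$, the corresponding Gaussian densities have ratio $1+O(1/\log N)$. The mass beyond distance $u$ is at most $e^{-c\log^2N}$. This proves part 1 and the second relation in part 2.

**Likelihood expansion.** Call an event *overwhelming* if its complement has probability $O(N^{-j})$ for every $j$, uniformly over $\theta\in\Theta_1$. By Rosenthal's inequality, an average of $N$ centered i.i.d. variables with bounded moments of all orders is $O(N^{-0.49})$ on an overwhelming event.

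Let $L_N$ be the average log-likelihood. On an overwhelming event its first three derivatives are $O(1)$ on $\Theta$, and
$$\nabla L_N(\theta)=O(N^{-0.49}),\qquad\nabla^2L_N(\theta)=-\mathsf{FI}(\theta)+O(N^{-0.49}).$$
A union bound over an $N^{-1}$-net also gives
$$L_N(\theta')-L_N(\theta)=-\mathrm{KL}(p_\theta\|p_{\theta'})+O(N^{-0.49})\quad\text{for all }\theta'\in\Theta.$$
Compactness, identifiability and $\mathsf{FI}\succ0$ imply $\mathrm{KL}(p_\theta\|p_{\theta'})\ge c\|\theta-\theta'\|^2$. Thus $\tilde\theta-\theta=o(1)$, and $\nabla L_N(\tilde\theta)=0$. Taylor expansion then gives
$$\tilde\theta-\theta=\mathsf{FI}(\theta)^{-1}\nabla L_N(\theta)+O(N^{-0.98}). \tag{6}$$
It also gives, whenever $\|\theta'-\tilde\theta\|\le2\rho_N$,
$$\Big|N\big(L_N(\theta')-L_N(\tilde\theta)\big)+\tfrac N2(\theta'-\tilde\theta)^\top\mathsf{FI}(\tilde\theta)(\theta'-\tilde\theta)\Big|\le N^{-1/3}. \tag{7}$$

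**Law of the estimate.** We use the following result of Zaitsev (1987), in the coupling form supplied by Strassen's theorem. Let $X$ be a sum of independent centered vectors of norm at most $b$. It can be coupled with a Gaussian $X'$ of the same mean and covariance so that
$$\mathbf P(\|X-X'\|>t)\le c\,e^{-t/(cb)},$$
for any given $t>0$, where $c$ depends only on the dimension.

Truncate the scores at $N^{0.01}$ and recenter them. This changes their covariance by $O(N^{-1})$, and changes their sum by $O(N^{-1})$ on an overwhelming event. Apply the coupling with $t=N^{0.02}$. By (6), there is $Y\sim\mathcal D_N(\theta)$ such that $\tilde\theta=Y+O(N^{-0.98})$ on an overwhelming event. In particular, $\|\tilde\theta-\theta\|\le u$ is overwhelming.

Condition on $(\tilde\theta,Y)$ in the event where they are this close. Then $\tilde\theta+N^{-2/3}\zeta$ and $Y+N^{-2/3}\zeta$ are Gaussians whose means differ by $O(N^{-0.3})$ standard deviations. Their densities agree to relative error $O(N^{-0.3}\log N)$ within $\log N$ standard deviations. The projection onto $\Theta$ is inactive on an overwhelming event. Therefore
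$$\mathbf E_\theta g(\hat\theta)\approx\mathbf Eg(Y+N^{-2/3}\zeta)\approx\mathbf Eg(Y),$$
where the last step is the Gaussian comparison. This proves part 2.

**Lower bound.** Give $\theta$ the uniform prior on $B$. Let $\mathcal G$ be the set of datasets for which (7) holds and $\|\tilde\theta-\theta^\star\|\le\rho_N-u$. Since $u/\rho_N=O(1/\log N)$, this set has probability $1-O(1/\log N)$.

On $\mathcal G$, the posterior density on $B$ is at least $e^{-2N^{-1/3}}$ times the density of $\mathcal D_N(\tilde\theta)$. The latter has mass $O(N^{-k})$ outside $B$. Every policy therefore has posterior expected excess cost at least
$$e^{-2N^{-1/3}}\inf_BV_N-cN^{-k}.$$
Integrating over $\mathcal G$ and using $\ell\ge0$ elsewhere proves (5). ∎

## Appendix D: Proof of the Domain Randomization Bounds

In all constructions from Lemmas 6 and 8, we use $\bar N$ in place of $N$. This does not affect $\approx$.

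Write $B=B_N(\theta^\star)$, and let $B^+$ be the concentric ball of radius $\rho_N+u$. Then $\operatorname{vol}B^+/\operatorname{vol}B=1+O(1/\log N)$.

Suppose $G(a,\theta)\ge0$ vanishes when $\|a-\theta\|>u$. Denote its marginals by
$$s(a)=\int G(a,\theta)\,d\theta,\qquad r(\theta)=\int_\Theta G(a,\theta)\,da.$$
Fubini's theorem gives
$$\int_Br\le\int_{B^+}s,\qquad\int_Bs\le\int_{B^+}r. \tag{8}$$

### D.1 Proof of Theorem 1

Choose $g_N\approx f$ of size $O(N^\alpha)$ by Lemma 8, and set
$$G(a,\theta)=g_N(\pi_N(a),\theta)\,\kappa_N(a,\theta).$$
By Lemma 9, $s\approx\mathsf{Sim}^f_N$ on $\Theta$ and $r\approx\mathsf{Real}^f_N$ on $\Theta_1$.

By Lemma 6(2), $G$ is a step function. By Lemma 6(5), there are step functions $\tilde s\approx s$ and $\tilde r\approx r$ of size $O((N^\alpha\log N)^{c'})$, where $c'$ depends only on $d$ and $q$. Fix $\alpha=1/(8c')$. Both sizes are then $O(N^{1/7})$.

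Let $E_N$ consist of the $\theta^\star\in\Theta_0$ for which $\tilde s$ or $\tilde r$ is not constant on the ball of radius $3\rho_{\bar N}$ about $\theta^\star$. Lemma 7 gives
$$\operatorname{vol}E_N=O(N^{1/7}\rho_N)=O(N^{-1/3}).$$

For $\theta^\star\notin E_N$, both step functions are constant on $B^+$. Dividing (8) by $\operatorname{vol}B$ gives
$$\tilde r(\theta^\star)\lessapprox\tilde s(\theta^\star),\qquad\tilde s(\theta^\star)\lessapprox\tilde r(\theta^\star).$$
Hence $\mathsf{Real}^f_N(\theta)\approx\mathsf{Sim}^f_N(a)$ for all $\theta,a\in B^+$.

If the rule is steady, $E_N$ can be chosen to depend only on $j=\lfloor\log^4N\rfloor$. Its volume is $O(\exp(-j^{1/4}/3))$, which is summable in $j$. The Borel–Cantelli lemma finishes the proof. ∎

### D.2 Proof of Theorem 2

**Part 1.** Choose $g_N\approx\ell$ of size $O(N^\varepsilon)$. Lemmas 6(5) and 9(1) give a step function
$$J_N(\pi,a)\approx\int g_N(\pi,\theta)\kappa_N(a,\theta)\,d\theta\approx\mathbf E_{\theta\sim\mathcal D_N(a)}\ell(\pi,\theta),$$
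uniformly in $(\pi,a)$. Let $\pi_N(a)$ be the minimizer of $J_N(\cdot,a)$ from Lemma 6(4). Then
$$\mathsf{Sim}^\ell_N(a)\lessapprox\min_\pi J_N(\pi,a)\lessapprox V_N(a).$$
This rule is steady, and it has size $O(N^\alpha)$ if $\varepsilon$ is small enough.

**Part 2.** Every solver has $\mathsf{Sim}^\ell_N\approx V_N$. For $\theta^\star\notin E_N$, the proof of Theorem 1 therefore gives
$$\mathsf{Real}^\ell_N(\theta)\approx V_N(a)\approx V_N(\theta^\star)\qquad\text{for all }\theta,a\in B^+. \tag{9}$$
Combining this with (5),
$$V_N(\theta^\star)\lessapprox\mathsf{Opt}_N(\theta^\star)\le\sup_B\mathsf{Real}^\ell_N\lessapprox V_N(\theta^\star).$$

**Part 3.** Take $E_N$ and $\tilde s\approx V_N$ from Section D.1, applied to the solver of part 1. For the given arbitrary solver $\pi_N$, apply (8) to
$$G(a,\theta)=\ell(\pi_N(a),\theta)\,\kappa_N(a,\theta).$$
Its marginals satisfy $s\approx V_N$ and $r\approx\mathsf{Real}^\ell_N$. For $\theta^\star\notin E_N$, we have $V_N\approx V_N(\theta^\star)$ on $B^+$ by (9). So the average of $r$ over $B$ is $\lessapprox V_N(\theta^\star)$. The reverse inequality is (5). This proves the first claim.

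Now suppose the solver is steady, so $r$ and $\tilde s$ depend only on $j=\lfloor\log^4N\rfloor$. Choose one $N$ for each attained $j$. Cover $\Theta_0\setminus E_N$ by balls of radius $\rho_N$ centered at a maximal $\rho_N$-separated subset. Their total volume is $O(1)$, and $\tilde s$ is constant on each.

Markov's inequality on each ball shows that
$$r>j^{5/4}\big(\tilde s+\bar N^{-k}\big)$$
on a subset of $\Theta_0\setminus E_N$ of volume $O(j^{-5/4})$. These volumes are summable, and $j^{5/4}\le\log^5N$. Borel–Cantelli gives the second claim. ∎

**Uniformity in the task.** If $C$ is jointly tame in $(\pi,\theta,\lambda)$, apply the approximation in Lemma 8 with $\lambda$ among the coordinates. Fixing $\lambda$ then makes it one more parameter of the tests and of $\sigma$. The definable families are the same for every $\lambda$, and so are all constants in the proofs of parts 1 and 2.

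## Appendix E: Proof of the Robust Control Bound

Put $M=\lceil N^\gamma\rceil$. In this proof, $\lessapprox$ and $\approx$ refer to sample size $M$. Choose $g_M\approx\ell$ of size $O(M^\varepsilon)$, depending only on $\bar M$, and set
$$b=\bar M^{-1/2-2\varepsilon},\qquad\omega(\theta)=\inf_\pi\sup_{\|e\|\le b}g_M(\pi,\theta+e).$$
By Lemma 6(4), $\omega$ is a step function. Take $\varepsilon$ small enough that its size is $O(M^{1/7})$ and $\gamma(1+4\varepsilon)<1$. By Lemma 7 and Borel–Cantelli, for almost every $\theta^\star$ the function $\omega$ is constant on $B_M(\theta^\star)$ for all large $M$.

Choose $\pi$ attaining $V_M(\theta^\star)$ within $M^{-k}$, and draw $\theta\sim\mathcal D_M(\theta^\star)$. With probability at least $1/2$, the value $g_M(\pi,\theta)$ is at most twice its mean. With probability $1-o(1)$, we have $\|\theta-\theta^\star\|\le u_M$. By Lemma 7, the probability that $\theta$ is this close and $g_M(\pi,\cdot)$ is not constant within distance $b$ of $\theta$ is
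$$O\big(M^{d/2}M^\varepsilon b\,u_M^{d-1}\big)=o(1).$$
Some $\theta\in B_M(\theta^\star)$ therefore has $\omega(\theta)\lessapprox2V_M(\theta^\star)$. By constancy, the same bound holds for $\omega(\theta^\star)$.

For large $N$ we have $2u_N\le b$. By Lemma 9(2), $\|\hat\theta-\theta^\star\|\le u_N$ with probability $1-O(N^{-k})$. On this event the uncertainty ball contains $\theta^\star$ and lies within distance $b$ of it. Hence
$$\ell(\pi_N(\hat\theta),\theta^\star)\le\inf_\pi\sup_{\|e\|\le b}\ell(\pi,\theta^\star+e)+N^{-k}\lessapprox2V_M(\theta^\star).$$
Taking expectations proves Proposition 3. ∎

## Appendix F: Proofs for the Case Studies

### F.1 Proof of Proposition 4

The optimal cost is zero, so $\ell=C$. Write $\pi=\hat\theta+(s,t)$.

**Gaussian DR.** A fixed offset has the same real and simulated cost, by symmetry of the Gaussian. The bound $C\ge\min\{1,\psi(x_2)\}$ gives
$$\sqrt N\,V_N\ge\inf_y\mathbf E\min\{\sqrt N,\psi(y-\xi_2)\}\longrightarrow c_0.$$
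Taking $s=u_N$ and the best $t$ costs at most $c_0/\sqrt N+O(u_N^2)$.

**CE.** It chooses $s=t=0$, so the puck falls with probability $1/2$.

**RC and uniform DR.** Write $b=b_N$. The case $b=0$ is CE, so let $b>0$. Both optimal objective values are $O(b)$, as the offset $(b,0)$ shows. If a minimizer had $s>b$, decreasing $s$ to $b$ would strictly reduce its objective. Thus $s\le b$.

Let $e$ range over the unit disk. Let $\Psi(y)$ be the maximum of $\psi(y-e_2)$ for RC, and its uniform average for DR. In each case $\Psi$ is coercive and has a unique minimizer $y_0<0$. It equals $-1/2$ for RC and the lower quartile of $e_2$ for DR.

The offset $(b,by_0)$ has objective at most $b\Psi(y_0)+4b^2$. The bound $C\ge\min\{1,\psi(x_2)\}$ forces $t\to0$ at a minimizer, and then shows that its objective is at least $b\Psi(t/b)$. Hence $t/b\to y_0$, so $t\le-cb$ for large $N$.

The puck falls whenever $\xi_1<-b\sqrt N$, and the cost is at least $cb$ whenever $\xi_2\le0$. The expected cost is therefore at least
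$$\max\big\{\mathbf P(\xi_1<-b\sqrt N),\ cb/2\big\}.$$
If $b\le\sqrt{\log N/(2N)}$, the first term exceeds $N^{-1/3}$ for large $N$. Otherwise the second is at least a constant times $\sqrt{\log N/N}$. ∎

### F.2 Proof of Theorem 5

Fix $v$ and $\tau$, and put $X_N=v^\top e_N$. The deployed policy is $v^\top\hat\theta+t_N/\sqrt N$, where $t_N$ minimizes
$$J_N(t)=\mathbf E\min\{\sqrt N,\psi_\tau(t-X_N)\}.$$
Its real excess cost is $N^{-1/2}\,\mathbf E\min\{\sqrt N,\psi_\tau(t_N-\xi_1)\}$, and $V_N$ is the infimum of this expression over the offset.

The function $t\mapsto\mathbf E\psi_\tau(t-\xi_1)$ is coercive. Its unique minimizer is the standard Gaussian $\tau$-quantile $z_\tau$. Efficiency therefore forces $t_N\to z_\tau$.

Fix $h>0$. Since $X_N/\sqrt N\to0$ in probability, the cap is inactive on $[t_N-h,t_N+h]$ with probability $1-o(1)$. The integrand is always 1-Lipschitz in $t$, and its uncapped slope is $\mathbf 1\{X_N<t\}-\tau$. The inequalities $J_N(t_N\pm h)\ge J_N(t_N)$ thus give
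$$\mathbf P(X_N<t_N+h)\ge\tau-o(1),\qquad\mathbf P(X_N\le t_N-h)\le\tau+o(1).$$
As $h$ and $\tau$ are arbitrary, $v^\top e_N$ converges in distribution to $\mathcal N(0,1)$. This holds for every unit vector $v$, so the Cramér–Wold theorem completes the proof. ∎
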